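\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\ip}[1]{\langle #1,\phi_\xi\rangle}

\title{Locality of stochastic expansions: a local likelihood principle for L\'evy adaptive regression kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article asks whether the posterior distribution of a L\'evy Adaptive Regression Kernel (LARK) model is local, in the sense that data from one region cannot spoil its fit to another. We consider Gamma and symmetric Gamma random fields with normal density kernels of varying location, scale and shape. A single posterior draw is shown to nearly minimize, all at once, the penalized local likelihood criteria belonging to every location and bandwidth. The result holds for each fixed data set, in any dimension, for irregular designs and for log-concave likelihoods, and it needs no incoherence of the dictionary. For round kernels with log-normal scales the leading constant is one on small windows, and the remainder is a power of $\log n$. Under Gaussian errors we deduce a local oracle inequality, a local bound on the number of kernels, and nearly minimax pointwise rates. Allowing kernels with axis ratio $K$ multiplies the remainder by at most $K^d$. A power of $K$ cannot be avoided: in the plane, elongated kernels lead the posterior to draw features across a region where the regression function vanishes.
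\end{abstract}

\section{Introduction}\label{sintro}

Bayesian kernel methods for function estimation commonly give all kernels one bandwidth. The L\'evy Adaptive Regression Kernel (LARK) models of Wolpert, Clyde and Tu (2011) give each kernel its own scale and shape, so that the fitted function may behave differently in different places. In this article we ask whether the posterior distribution uses that freedom correctly in \emph{every} place.

Suppose that responses $Y_1,\dots,Y_n$ are observed at points $x_i\in[0,1]^d$, and that $Y_i$ has negative log likelihood $\ell_i(f(x_i))$ for an unknown function $f$. A LARK prior represents the function as
\begin{equation}\label{eexp}
f(x)=\sum_j\beta_j\phi_j(x),
\end{equation}
where the coefficients $\beta_j$ and the parameters of the kernels $\phi_j$ are the points of a Poisson process. An analyst interested only in the vicinity of a point $z$ could instead choose a window $w$ centered at $z$ and minimize the local criterion $\sum_iw(x_i)\ell_i(f(x_i))$ [Tibshirani and Hastie (1987)], with a penalty for the kernels used in the window. There are reasons to fear that the global posterior does much worse there. Wide kernels connect distant regions. The dictionary is completely coherent, so large terms may cancel. And a bound on the total error allows any one small region to be fitted badly.

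Existing theory for these priors concerns the total error. Pillai (2008) proved consistency. Rates of contraction were obtained for kernels with a common bandwidth [de Jonge and van Zanten (2010)], for symmetric Gamma mixtures [Naulet and Barat (2018), Naulet and Rousseau (2016)], and over Besov classes for a univariate B-spline version of LARK [Oh, Park and Lee (2026)]. Local guarantees are classical for wavelet thresholding and variable bandwidth estimators [Donoho and Johnstone (1994), Lepski, Mammen and Spokoiny (1997)]. Their Bayesian counterparts use a basis or a partition to separate one region from another [Castillo (2014), Hoffmann, Rousseau and Schmidt-Hieber (2015), Ro\v{c}kov\'a and Rousseau (2024)]. A continuous dictionary offers no such separation.

We prove that LARK is local nevertheless. With high posterior probability, the expansion (\ref{eexp}) is nearly optimal for the penalized local criterion of every Gaussian window (Theorem~\ref{tmain}). No true function is assumed, and the data away from the window may be arbitrary within polynomial bounds. We call this the \emph{local likelihood principle}. Under Gaussian errors it gives an oracle inequality with leading constant one on all small windows (Theorem~\ref{toracle}). We also find that scale and shape play different roles. Scales may vary freely, whereas the loss of locality is polynomial in the permitted elongation of the kernels (Theorem~\ref{tshape}).

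Section~\ref{sprior} describes the models. In Section~\ref{sexch} we use the Poisson structure to show that no exchange of kernels can improve a posterior draw by much. Section~\ref{scut} develops approximations for cutting an expansion along a sphere. These tools are combined in Section~\ref{slocal} to prove the principle and its consequences. Section~\ref{sshape} treats elongated kernels. We compare the results with earlier work in Section~\ref{sother} and discuss their limits in Section~\ref{sdisc}.

\section{Kernel expansions and prior distributions}\label{sprior}

Fix the dimension $d$ and a constant $A\ge1$, which may be as large as we please. Write $L=\log n$. The letters $C$ and $c$ denote positive constants that depend only on $(d,A)$ and may change from line to line. All statements are for $n\ge n_0(d,A)$. A quantity is \emph{negligible} if its absolute value is at most $e^{-cL^2}$. Multiplication by $n^C$ preserves this property.

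\subsection{Generating functions}

Let $\varphi_\Sigma$ be the centered normal density on $\R^d$ with covariance $\Sigma$. An \emph{atom} $\xi=(\beta,\chi,\sigma,S)$ consists of a coefficient $\beta$, a location $\chi\in\R^d$, a scale $\sigma\in(0,1]$ and a shape
\[
S\in\mathcal S_K=\{S\text{ symmetric}: I\preceq S\preceq K^2I\},\qquad 1\le K\le n^A.
\]
Its kernel is $\phi_\xi(x)=\varphi_{\sigma^2S}(x-\chi)$. Thus $\phi_\xi\le\sigma^{-d}$, the ratio of the axes is at most $K$, and $K=1$ gives round kernels. A \emph{configuration} $\cM$ is a collection of atoms, and $f_\cM=\sum_{\xi\in\cM}\beta\phi_\xi$. For a function $q$ of an atom we put $q(\cM)=\sum_{\xi\in\cM}q(\xi)$.

\subsection{L\'evy measures}

The prior is the law of $f=f_\cN$, where $\cN$ is a Poisson process with intensity
\begin{equation}\label{enu}
\nu(d\xi)=\gamma|\beta|^{-1}e^{-\eta|\beta|}\,d\beta\;\pi_\chi(d\chi)\,\pi_\sigma(d\sigma)\,\pi_S(dS),
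\qquad \gamma,\eta\in[A^{-1},A].
\end{equation}
The coefficient ranges over $\R\setminus\{0\}$ for the \emph{symmetric Gamma} field and over $(0,\infty)$ for the \emph{Gamma} field. In the second case all configurations are understood to have positive coefficients. The prior penalizes a scale $s$ by the amount
\[
P(s)=-\log\pi_\sigma((0,s]).
\]
We assume the following of the three probability measures in (\ref{enu}).
\begin{itemize}
\item[(P1)] $\pi_\chi$ has a density bounded below by $A^{-1}(1+|\chi|)^{-A}$.
\item[(P2)] $\pi_\sigma$ is continuous, and for $0<s\le1$ and $0<t\le1/2$,
\[
\pi_\sigma([(1-t)s,s])\ge A^{-1}te^{-P(s)},\qquad P(s/2)\le A\{1+P(s)\}.
\]
\item[(P3)] $\pi_S(\{S':\|S'-S\|\le t\})\ge(t/n)^A$ for $S\in\mathcal S_K$ and $0<t\le1$.
\end{itemize}
Under $\pi_\sigma$ the variable $P(\sigma)$ is standard exponential. The first part of (P2) gives $P(s/2)\ge P(s)+1/(2A)$. Iterating this and the second part,
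\begin{equation}\label{eP}
\log(1/s)\le C\{1+P(s)\},\qquad 1+P(s/t)\le Ct^C\{1+P(s)\}\quad(t\ge1).
\end{equation}

Call an atom \emph{visible} if $|\beta|>e^{-L^2}\sigma^d$, and let $\cN^*$ be the set of visible atoms of $\cN$. This set is almost surely finite. It is used only in stating and proving results; the prior is not truncated.

\subsection{Examples}

For large $A$, condition (P1) holds for multivariate Student distributions and (P3) for the uniform distribution on $\mathcal S_K$. Condition (P2) holds in each of the following cases.
\begin{itemize}
\item \emph{Gamma inverse scales:} $1/\sigma$ has a Gamma distribution restricted to $[1,\infty)$. Then $P(s)\asymp1/s$ as $s\to0$.
\item \emph{Log-normal scales:} $\log(1/\sigma)$ is the absolute value of a standard normal variable. Then $P(s)\sim\frac12\log^2(1/s)$.
\item \emph{Intermediate scales:} $P(s)=\exp\sqrt{\log(1/s)}-1$.
\end{itemize}
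For fixed $K$ none of these priors depends on $n$.

\subsection{Sampling models}

Put $\ell(f)=\sum_i\ell_i(f(x_i))$. The posterior distribution of $\cN$ has density $e^{-\ell(f)}/Z$ with respect to the prior, where $Z=\E e^{-\ell(f)}$ and $\E$ denotes prior expectation. We regard the data as fixed and assume the following.
\begin{itemize}
\item[(D1)] Distinct design points are at least $n^{-A}$ apart. Replicates are allowed.
\item[(D2)] Each $\ell_i$ is convex and nonnegative, $\ell_i(0)\le n^A$, and $\log(1+\ell_i)$ is Lipschitz with constant $n^A$.
\end{itemize}
For the Gamma field, $\ell_i$ need only be defined on $[0,\infty)$. After adding constants to the $\ell_i$, condition (D2) covers Gaussian, logistic, quantile and log-linear Poisson regression with responses bounded by a power of $n$.

\subsection{Windows and local penalties}

A \emph{window} is a function
\[
w(x)=\exp\{-|x-z|^2/2r^2\},\qquad z\in[0,1]^d,\quad n^{-A}\le r\le1 .
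\]
It gives weight $w(x_i)$ to the $i$th observation and weight $\ip{w}=\int w\phi_\xi$ to the atom $\xi$. Define
\begin{gather*}
\ell_w(f)=\sum_iw(x_i)\ell_i(f(x_i)),\qquad
\pen_w(\cM)=\sum_{\xi\in\cM}\ip{w}\{\eta|\beta|+P(\sigma)\},\\
J_w(\cM)=\sum_{\xi\in\cM:\,\sigma\le r}\ip{w}.
\end{gather*}
The last quantity counts the kernels that lie in the window and are narrower than it. Clearly
\begin{equation}\label{eJ}
P(r)J_w(\cM)\le\pen_w(\cM).
\end{equation}
A configuration $\cG$ is \emph{admissible} if it has at most $n^A$ atoms and each has $|\beta|,|\chi|,1/\sigma\le n^A$. The posterior draw will compete against all admissible configurations.

\section{Exchanging kernels under the posterior}\label{sexch}

We begin with a crude bound. Set
\[
V=\sum_{\xi\in\cN^*}\{\eta|\beta|+P(\sigma)+1\}+e^{L^2}\sum_{\xi\in\cN\setminus\cN^*}|\beta|\sigma^{-d}.
\]

\begin{lem}\label{lcrude}
With posterior probability at least $1-e^{-n}$,
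\begin{equation}\label{ecrude}
V+\ell(f)\le n^{3A}.
\end{equation}
In that case $f-f_{\cN^*}$ is uniformly negligible.
\end{lem}

\begin{proof}
Write $V=\sum_{\xi\in\cN}v(\xi)$, so that $\log\E e^{V/2}=\int(e^{v/2}-1)\,d\nu$. Invisible atoms contribute at most $2\gamma\int_0^1(e^{u/2}-1)\,du/u$ to this integral. By (\ref{eP}), visible atoms contribute at most $C\int e^{P/2}(L^2+P)\,d\pi_\sigma\le CL^2$, and their total $\nu$-mass obeys the same bound.

Visible and invisible atoms are independent. Hence, with prior probability at least $e^{-CL^2}$, there is no visible atom and $V\le n$. Then $\|f\|_\infty\le n^{-A}$, and (D2) gives $\ell(f)\le6n^{A+1}$. It follows that $Z\ge\exp(-7n^{A+1})$. The posterior probability that (\ref{ecrude}) fails is at most $\exp(-n^{3A}/2)\,\E e^{V/2}/Z\le e^{-n}$.
\end{proof}

The next step uses the multivariate Mecke formula [Last and Penrose (2018), Theorem 4.4]. For measurable $F\ge0$,
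\begin{equation}\label{emecke}
\E\sum_{\cT}F(\cT,\cN-\cT)=\int\E F(\cT,\cN)\,\nu^k(d\cT),
\end{equation}
where the sum is over ordered $k$-tuples of distinct atoms of $\cN$. Let $A_1=(d+5)A$. Define a reward for deleting an atom and a price for inserting one by
\[
q_-(\xi)=\eta|\beta|+(1-1/L)\{1+P(\sigma)\},\qquad
q_+(\xi)=\eta|\beta|+P(\sigma)+C_1\log(n/\sigma),
\]
where $C_1=C_1(d,A)$ is sufficiently large. It will matter that $|\beta|$ has exactly the same multiplier in both.

\begin{prop}\label{pexch}
With posterior probability at least $1-e^{-L^2}$, the bound (\ref{ecrude}) holds and
\begin{equation}\label{eexch}
\ell(f)+q_-(\cD)\le\ell(f-f_\cD+f_\cT)+q_+(\cT)+CL^3
\end{equation}
for every $\cD\subset\cN^*$ and every configuration $\cT$ of at most $n^{A_1}$ atoms with $|\beta|,|\chi|\le n^{A_1}$.
\end{prop}

\begin{proof}
Let $u(\xi)=|\beta|n^{-3A_1}$, and define
\[
H(\cM)=\sum_{k\ge0}\int e^{-\ell(f_\cM+f_{\cT'})}\,\mathbf 1_{\{u(\cM+\cT')\le1/2\}}\prod_{\xi\in\cT'}u(\xi)\;\nu^k(d\cT').
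\]
By (\ref{emecke}),
\[
\E H(\cN)\le\sum_{k\ge0}\E\bigl[e^{-\ell(f)}u(\cN)^k\mathbf 1_{\{u(\cN)\le1/2\}}\bigr]\le2Z.
\]
Let $W$ be the set of all visible atoms with $\eta|\beta|\le n^{3A}$. By (\ref{eP}),
\[
I_0:=\int_We^{q_-}\,d\nu\le C\int e^{(1-1/L)P}(L^2+P)\,d\pi_\sigma\le CL^3.
\]
Put $Q=\sum_{\cD\subset\cN\cap W}e^{q_-(\cD)}H(\cN-\cD)$. A second use of (\ref{emecke}) gives $\E Q=e^{I_0}\E H(\cN)$. Thus the posterior mean of $Qe^{\ell(f)}$ is at most $2e^{I_0}$. By Markov's inequality and Lemma~\ref{lcrude}, with the stated posterior probability we have both (\ref{ecrude}) and
\begin{equation}\label{eQ}
\ell(f)+q_-(\cD)+\log H(\cN-\cD)\le I_0+2L^2\qquad\text{for all }\cD\subset\cN^*.
\end{equation}

Now fix $\cD$ and $\cT$, and put $f'=f-f_\cD+f_\cT$. The left side of (\ref{eexch}) is at most $n^{3A}$, so we may suppose that $\ell(f')\le n^{3A}$. For $\xi\in\cT$ let $t=\sigma^{d+1}n^{-C_2}$. Let $O_\xi$ consist of the atoms $\xi'$ for which $\beta'$ has the sign of $\beta$ and
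\[
|\beta|\le|\beta'|\le|\beta|+t,\quad|\chi'-\chi|\le t,\quad(1-t)\sigma\le\sigma'\le\sigma,\quad\|S'-S\|\le t.
\]
Differentiating the kernel in its parameters shows that $\|\beta'\phi_{\xi'}-\beta\phi_\xi\|_\infty\le C(1+|\beta|)\sigma^{-d-1}t$ on $O_\xi$. If $C_2$ is large, (D2) then shows that moving every $\xi\in\cT$ within $O_\xi$ increases $\ell(f')$ by at most one. The indicator in $H(\cN-\cD)$ equals one for all these moves.

Since $u\,d\nu$ has density $\gamma n^{-3A_1}e^{-\eta|\beta|}$ in $\beta$, conditions (P1)--(P3) give $\int_{O_\xi}u\,d\nu\ge e^{-q_+(\xi)}$ for large $C_1$. Therefore
\[
\log H(\cN-\cD)\ge-\ell(f')-1-q_+(\cT),
\]
and (\ref{eexch}) follows from (\ref{eQ}).
\end{proof}

\section{Approximations for cutting kernel expansions}\label{scut}

We shall apply (\ref{eexch}) to a function close to $(1-\psi)f+\psi g$, where $g$ is a competitor and $\psi$ is a smooth cutoff. This function must be written with few new kernels and with no increase in the total size of the coefficients. Two properties of normal densities make that possible. The first is a form of the moment matching argument of Ghosal and van der Vaart (2001). We write $\|\mu\|$ for total variation.

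\begin{lem}\label{lquad}
Let $\mu$ be a finite signed measure on an ellipsoid $\{y:|\Sigma^{-1/2}(y-y_0)|\le b\}$, with $b\ge1$. There is a measure $\mu'$ on at most $C(bL^2)^d$ points of the ellipsoid, positive if $\mu$ is positive, such that $\|\mu'\|\le\|\mu\|$ and
\[
\|(\mu-\mu')*\varphi_\Sigma\|_\infty\le\|\mu\|(\det\Sigma)^{-1/2}e^{-L^2}.
\]
\end{lem}

A proof appears in Appendix~\ref{aquad}.

\begin{lem}\label{lprod}
Let $\Sigma\preceq h^2I$, let $\mu$ be a finite positive measure, and let $\theta=\mathbf 1_E*\varphi_{h^2I}$ for a Borel set $E$. Then
\[
\theta\cdot(\mu*\varphi_\Sigma)=\mu^\theta*\varphi_{\Sigma/2}
\]
for a measure $\mu^\theta$ with $0\le\mu^\theta\le\mu*\varphi_{\Sigma/2}$.
\end{lem}

\begin{proof}
The product of a translate of $\varphi_{h^2I}$ and a translate of $\varphi_\Sigma$ is a positive multiple of a normal density with covariance $(\Sigma^{-1}+h^{-2}I)^{-1}\succeq\Sigma/2$. It is therefore a positive mixture of translates of $\varphi_{\Sigma/2}$. Integration gives $\mu^\theta\ge0$, and likewise $\mu^{1-\theta}\ge0$. Taking Fourier transforms shows that $\mu^\theta+\mu^{1-\theta}=\mu*\varphi_{\Sigma/2}$.
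\end{proof}

Fix a window with center $z$ and width $r$, and a radius $0<R\le rL$. Set
\begin{equation}\label{eh}
h=rL^{-3d-5},\qquad\tau=h/K,\qquad\psi=\psi_R=\mathbf 1_{B(z,R)}*\varphi_{h^2I}.
\end{equation}
Then $h\ge n^{-2A}$ and $\tau\ge n^{-3A}$. At distance $hL/2$ or more from the sphere $|x-z|=R$, the function $\psi$ differs negligibly from $\mathbf 1_{B(z,R)}$. Let $\tilde\psi$ equal $\psi$ on the \emph{shell} $\{x:R-hL\le|x-z|\le R+hL\}$ and equal $\mathbf 1_{B(z,R)}$ elsewhere.

Extremely narrow kernels can be extremely tall, and need separate care. Call $\xi$ a \emph{point atom} if $\sigma<n^{-16A}$. If a point atom has a design point within $n^{-8A}$ of $\chi$, call that point its \emph{anchor}; it is unique by (D1). Every other atom has anchor $\chi$. The kernel of a point atom is negligible at each design point other than its anchor. The kernel of any other atom is bounded by $n^{16Ad}$.

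An atom is \emph{narrow} if $\sigma\le\tau$, so that $\sigma^2S\preceq h^2I$, and \emph{wide} otherwise. We distinguish four classes:
\begin{itemize}
\item \emph{inner}: narrow, with anchor at distance less than $R-hL$ from $z$;
\item \emph{boundary}: narrow, with anchor in the shell;
\item \emph{covering}: wide, with $|\chi-z|\le R+2K\sigma L$;
\item \emph{remote}: all others.
\end{itemize}
Normal tail bounds give the following facts.
\begin{itemize}
\item[(F1)] For an inner atom, $\ip{1-\psi}$ is negligible, and so is $(1-\tilde\psi)\phi_\xi$ at every design point.
\item[(F2)] For a remote atom, $\ip{\psi}$ is negligible, and so is $\tilde\psi\phi_\xi$ at every design point. If the atom is wide, $\psi\phi_\xi$ is negligible on all of $\R^d$.
\end{itemize}
Indeed, for a narrow atom the relevant cutoff is negligible within $hL/2$ of the anchor, and the kernel is negligible beyond that distance. At the anchor of a point atom the cutoff $1-\tilde\psi$ or $\tilde\psi$ is exactly zero. For a remote wide atom we have $K\sigma>h$, so every $x$ satisfies $|x-z|>R+hL$ or $|x-\chi|>K\sigma L$.

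\begin{prop}\label{pcut}
Let $\cM$ consist of at most $n^{4A}$ boundary and covering atoms, with $\sum|\beta|\le n^{4A}$. Let $(\theta,\tilde\theta)$ be either $(\psi,\tilde\psi)$ or $(1-\psi,1-\tilde\psi)$. There is a configuration $\cM^\theta$ such that $f_{\cM^\theta}-\tilde\theta f_\cM$ is negligible at every design point and
\begin{equation}\label{ecut}
q_+(\cM^\theta)\le\sum_{\xi\in\cM}\eta|\beta|\ip{\theta}
+CL^{3d+1}\sum_{\substack{\xi\in\cM\\ \mathrm{boundary}}}\{1+P(\sigma)\}
+K^d\{1+P(r/K)\}L^C .
\end{equation}
It has at most $(n^{4A}+K^d)L^C$ atoms, each with $|\beta|\le2n^{4A}$ and $|\chi|\le CKL$.
\end{prop}

\begin{proof}
\emph{Boundary point atoms.} Multiply the coefficient by $\theta(a)$, where $a$ is the anchor. This gives the required values at the design points. Since $\theta$ is Lipschitz with constant $C/h$, we have $|\theta(a)-\ip{\theta}|\le Cn^{-6A}$.

\emph{Other boundary atoms.} Put $\Sigma=\sigma^2S$. Lemma~\ref{lprod} gives $\theta\phi_\xi=\mu^\theta*\varphi_{\Sigma/2}$, where $\mu^\theta$ is positive, has mass $\ip{\theta}$ and is dominated by the normal law $N(\chi,\Sigma/2)$. Discard its negligible mass outside $\{y:|\Sigma^{-1/2}(y-\chi)|\le L\}$, apply Lemma~\ref{lquad}, and multiply by $\beta$. We obtain at most $CL^{3d}$ atoms of scale $\sigma/\sqrt2$ and shape $S$. Their absolute coefficients sum to at most $|\beta|\ip{\theta}$.

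\emph{Covering atoms.} We refine these kernels gradually as they approach the ball. Let $\tau_j=2^j\tau$ and $B_j=B(z,R+2K\tau_jL)$. For an atom with $\tau_k<\sigma\le\tau_{k+1}$, start from $\mu_k=N(\chi,\sigma^2S-\tau_k^2I)$ and define, for $j=k,\dots,1$,
\[
\mu_j^{\rm out}=\mu_j|_{B_j^c},\qquad\mu_{j-1}=(\mu_j|_{B_j})*\varphi_{3\tau_{j-1}^2I}.
\]
Since $\tau_j^2=3\tau_{j-1}^2+\tau_{j-1}^2$, we have the exact identity
\[
\phi_\xi=\sum_{j=1}^k\mu_j^{\rm out}*\varphi_{\tau_j^2I}+\mu_0*\varphi_{\tau^2I}.
\]
The sum over $j$ is a mixture of remote wide kernels. By (F2) and Lemma~\ref{lprod}, up to an error that is negligible in both $L_1$ and $L_\infty$,
\begin{equation}\label{erefine}
\theta\phi_\xi=e_\theta\sum_{j=1}^k\mu_j^{\rm out}*\varphi_{\tau_j^2I}+\mu_0^\theta*\varphi_{\tau^2I/2},
\end{equation}
where $e_\psi=0$ and $e_{1-\psi}=1$. All measures in (\ref{erefine}) are positive. Integrating over $\R^d$ therefore shows that their total mass differs negligibly from $\ip{\theta}$.

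The measure of level $j\ge0$ in (\ref{erefine}) has negligible mass outside $B(z,R+6K\tau_jL)$, and we discard that mass. The radius of this ball is at most $KL^C\tau_j$. Now multiply by $\beta$, add the measures of level $j$ over all covering atoms, and apply Lemma~\ref{lquad} once at each level. There are at most $CL$ levels. We obtain at most $K^dL^C$ round atoms, with scales in $[\tau/2,1]$.

In all, the absolute coefficients of the new atoms sum to at most $\sum_{\xi\in\cM}|\beta|\ip{\theta}+1$. Positivity of the coefficients is preserved at each step. By (\ref{eP}), an atom of scale at least $s/2$ has $q_+(\xi)-\eta|\beta|\le CL\{1+P(s)\}$, and $1+P(\tau)\le L^C\{1+P(r/K)\}$. These bounds give (\ref{ecut}).
\end{proof}

\section{Locality of LARK models}\label{slocal}

\subsection{The local likelihood principle}

\begin{theorem}\label{tmain}
Consider the Gamma or symmetric Gamma field, and assume \textup{(P1)--(P3)}, \textup{(D1)} and \textup{(D2)}. With posterior probability at least $1-e^{-L^2}$, the inequality
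\begin{equation}\label{emain}
\ell_w(f)+\Bigl(1-\frac2L\Bigr)\pen_w(\cN^*)\le
\ell_w(f_\cG)+\Bigl(1+\frac1L\Bigr)\pen_w(\cG)+CLJ_w(\cG)+\rho(r)
\end{equation}
holds simultaneously for all windows $w$ and all admissible $\cG$ with $\ell(f_\cG)\le n^A$. Here
\[
\rho(r)=K^d\{1+P(r/K)\}L^C .
\]
\end{theorem}

\begin{proof}
We work on the event of Proposition~\ref{pexch}; the rest of the argument is deterministic. Fix $w$ and $\cG$, write $g=f_\cG$, and adopt the notation (\ref{eh}). The constant in $\rho(r)$ may increase from line to line.

\emph{Step 1: one cut.} Fix $0<R\le rL$. Let $\cD$ be the set of atoms of $\cN^*$ that are not remote. Let $\cN_0$ and $\cG_0$ be the sets of boundary and covering atoms of $\cN^*$ and of $\cG$, and let $\cG_1$ be the set of inner atoms of $\cG$. Put
\[
\cT=\cN_0^{1-\psi}+\cG_0^\psi+\cG_1,\qquad f'=f-f_\cD+f_\cT .
\]
This $\cT$ meets the size restrictions in Proposition~\ref{pexch}. By (F1), (F2), Lemma~\ref{lcrude} and Proposition~\ref{pcut}, the function $f'$ differs negligibly from $(1-\tilde\psi)f+\tilde\psi g$ at every design point. Both $\ell(f)$ and $\ell(g)$ are at most $n^{3A}$, and $\tilde\psi-\psi$ is negligible. Convexity and the Lipschitz bound in (D2) therefore give
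\[
\ell(f')\le\ell(f)-\ell_\psi(f)+\ell_\psi(g)+1,
\]
where $\ell_\psi$ is defined in the same way as $\ell_w$.

Next we compare rewards and prices. For the posterior draw, (F2) and (\ref{ecrude}) give
\[
q_-(\cD)-\sum_{\xi\in\cN_0}\eta|\beta|\ip{1-\psi}\ \ge\ \sum_{\xi\in\cD}\ip{\psi}q_-(\xi)\ \ge\ \sum_{\xi\in\cN^*}\ip{\psi}q_-(\xi)-1 .
\]
For the competitor, put $\bar q(\xi)=\eta|\beta|+P(\sigma)+CL\mathbf 1_{\{\sigma\le r\}}$. Admissibility and (\ref{eP}) give $\bar q(\cG)\le n^C$, so (F1) yields
\[
\sum_{\xi\in\cG_0}\eta|\beta|\ip{\psi}+q_+(\cG_1)\le\sum_{\xi\in\cG}\ip{\psi}\bar q(\xi)+1 .
\]
Substituting these three bounds and (\ref{ecut}) into (\ref{eexch}), we find
\begin{align}
\ell_{\psi_R}(f)+\sum_{\xi\in\cN^*}\ip{\psi_R}q_-(\xi)
&\le\ell_{\psi_R}(g)+\sum_{\xi\in\cG}\ip{\psi_R}\bar q(\xi)+\rho(r)\nonumber\\
&\quad+CL^{3d+1}\sum_{\substack{\xi\in\cN^*+\cG\\ \text{boundary for }R}}\{1+P(\sigma)\}.\label{eone}
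\end{align}

\emph{Step 2: averaging over cuts.} The last sum may be large for a given $R$, but any one atom is a boundary atom for few radii. Let $r_1^2=r^2-h^2$ and $v(R)=(r/r_1)^d\exp(-R^2/2r_1^2)$, and let $m(dR)=-v'(R)\,dR$. Since $w=v(|\cdot-z|)*\varphi_{h^2I}$,
\[
w=\int_0^\infty\psi_R\;m(dR).
\]
The measure $m$ has total mass at most $2$, and its mass on $(rL,\infty)$ is negligible. The left side of (\ref{eone}) is at most $n^{3A}$ for every $R$, so radii above $rL$ contribute negligibly to its integral.

Consider a narrow atom whose anchor is at distance $t$ from $z$. If $t>2rL$, it is a boundary atom for no $R\le rL$. Suppose $t\le2rL$. At least half of the mass of $\phi_\xi$ lies within $hL$ of the anchor, and $thL/r^2\le1$. Hence
\begin{equation}\label{eweight}
\exp\{-(t-hL)_+^2/2r^2\}\le Ce^{-t^2/2r^2}\le C\ip{w}.
\end{equation}
For $R\le rL$ the density of $m$ is at most $C(L/r)e^{-R^2/2r^2}$. It follows that
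\[
m(\{R\le rL:|R-t|\le hL\})\le C\frac{hL^2}{r}\ip{w}=CL^{-3d-3}\ip{w}.
\]
The integral over $(0,rL]$ of the last term of (\ref{eone}) is thus at most
\[
\frac1L\sum_{\substack{\xi\in\cN^*+\cG\\ \text{narrow}}}\ip{w}\{1+P(\sigma)\}.
\]
Integrate (\ref{eone}) against $m$, and move the part of this sum belonging to $\cN^*$ to the left side. The result is (\ref{emain}).
\end{proof}

By (\ref{eJ}), the term $CLJ_w(\cG)$ is of smaller order than $\pen_w(\cG)$ whenever $P(r)/L\to\infty$. For log-normal scales this holds on all windows with $r\le n^{-\delta}$, for any fixed $\delta>0$, and moreover $\rho(r)\le K^dL^C$. The two sides of (\ref{emain}) then contain the same criterion up to factors $1+o(1)$ on the penalty. The competitor may be chosen afresh for each window, after the data have been seen.

\subsection{Local oracle inequalities}

For the rest of the article suppose that
\begin{equation}\label{egauss}
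Y_i=f_0(x_i)+\varepsilon_i,\qquad\ell_i(u)=\tfrac12(Y_i-u)^2,
\end{equation}
with independent standard normal errors and $|f_0|\le n^A$. Write $\|F\|_w^2=\sum_iw(x_i)F(x_i)^2$. We write $\|F\|_B$ when the weight is the indicator of $B$, and $\|F\|$ when it is identically one. The next lemma controls the noise on all balls at once.

\begin{lem}\label{lnoise}
Assume \textup{(D1)}. With probability at least $1-1/n$, we have $\sum_i\varepsilon_i^2\le4n$ and the following. Let $B=B(z,R)$ with $z\in[0,1]^d$ and $R\le L$, and let $n^{-3A}\le\tau\le1$. Let $\cM$ have at most $n^{4A}$ atoms, of either sign, with $\sum|\beta|\le n^{4A}$, and let $F-f_\cM$ be uniformly negligible. Then
\[
\Bigl|\sum_{x_i\in B}\varepsilon_iF(x_i)\Bigr|\le C\sqrt{kL}\,(\|F\|_B+1),
\]
where
\[
k=\#\{\xi\in\cM:\sigma\le\tau,\ |\chi-z|\le R+K\tau L\}+(R/\tau+L)^dL^{2d}.
\]
\end{lem}

A proof appears in Appendix~\ref{anoise}.

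\begin{theorem}\label{toracle}
Consider either field, and assume \textup{(P1)--(P3)}, \textup{(D1)} and (\ref{egauss}). With probability at least $1-1/n$ over the errors, the following has posterior probability at least $1-e^{-L^2}$. For all $\epsilon\in[4/L,1/2]$ and all windows with $P(r)\ge C\epsilon^{-2}L$,
\begin{equation}\label{eoracle}
(1-\epsilon)\bigl\{\tfrac12\|f-f_0\|_w^2+\pen_w(\cN^*)\bigr\}
\le(1+\epsilon)\inf_{\cG}\bigl\{\tfrac12\|f_\cG-f_0\|_w^2+\pen_w(\cG)\bigr\}+\rho(r),
\end{equation}
where the infimum is over admissible configurations.
\end{theorem}

\begin{proof}
When $\sum\varepsilon_i^2\le4n$, condition (D2) and the bound on $\ell(f_\cG)$ hold for all admissible $\cG$, with $A$ replaced by a larger constant. Apply Theorem~\ref{tmain} and Lemma~\ref{lnoise} with that constant. Put $g=f_\cG$ and $F=f-g$. Then
\begin{equation}\label{eexpand}
\ell_w(f)-\ell_w(g)=\tfrac12\|f-f_0\|_w^2-\tfrac12\|g-f_0\|_w^2-\sum_iw(x_i)\varepsilon_iF(x_i).
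\end{equation}
Write $w=\int\mathbf 1_{B(z,R)}\,m_0(dR)$, where $m_0((R,\infty))=e^{-R^2/2r^2}$. By (\ref{ecrude}) we have $\|F\|\le n^C$, so radii above $rL$ contribute negligibly to the last sum in (\ref{eexpand}).

For $R\le rL$, apply Lemma~\ref{lnoise} with $\tau$ as in (\ref{eh}), and let $k_R$ be the resulting count. The sum over $B(z,R)$ is at most $\frac\epsilon4\|F\|_{B(z,R)}^2+CLk_R/\epsilon$ in absolute value. The bound (\ref{eweight}), which holds equally with $t=|\chi-z|$, gives
\[
\int_0^{rL}k_R\,m_0(dR)\le C\{J_w(\cN^*)+J_w(\cG)\}+K^dL^C .
\]
Hence the last sum in (\ref{eexpand}) is bounded in absolute value by
\[
\tfrac\epsilon2\|f-f_0\|_w^2+\tfrac\epsilon2\|g-f_0\|_w^2+C\epsilon^{-1}L\{J_w(\cN^*)+J_w(\cG)\}+K^dL^C .
\]
Insert this in (\ref{emain}). By (\ref{eJ}) and the condition on $P(r)$, the terms involving $J_w$ total at most $\frac\epsilon2\{\pen_w(\cN^*)+\pen_w(\cG)\}$. Since $2/L\le\epsilon/2$, we obtain (\ref{eoracle}).
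\end{proof}

The right side of (\ref{eoracle}) depends only negligibly on the values of $f_0$ outside $B(z,rL)$. Roughness or gross contamination elsewhere therefore does no harm. The left side controls the expansion as well as its error, as the first corollary shows.

\begin{cor}\label{csparse}
Take log-normal scales and $K\le A$, and fix $\delta>0$. For large $n$, on the event of Theorem~\ref{toracle}, the following holds for every window with $r\le n^{-\delta}$. If $f_0$ agrees on $B(z,rL)\cap[0,1]^d$ with an admissible expansion of $k\ge0$ terms with $|\beta|\le1$, then
\[
\|f-f_0\|_w^2\le CkL^2+L^C,\qquad J_w(\cN^*)\le C\delta^{-2}k+L^C .
\]
\end{cor}

\begin{proof}
Use that expansion in (\ref{eoracle}), with $\epsilon=1/2$. Its weighted error is negligible and its penalty is at most $CkL^2$. The second bound follows from (\ref{eJ}) and $P(r)\ge c\delta^2L^2$.
\end{proof}

Control of the penalty also excludes narrow spikes, which a weighted sum of squares would not detect.

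\begin{cor}\label{cpoint}
Take the symmetric Gamma field with intermediate scales and $K\le A$. Let the design be the regular grid, let $|f_0|\le A$, and fix $\delta>0$. For large $n$, on the event of Theorem~\ref{toracle},
\[
|f(x)-f_0(x)|\le n^\delta(nb^d)^{-1/2}
\]
for every $x\in[0,1]^d$ and $b\in[n^{\delta-1/d},1]$ such that, on $B(x,b)\cap[0,1]^d$, the function $f_0$ is within $(nb^d)^{-1/2}$ of a polynomial $p$ of degree at most $A$.
\end{cor}

\begin{proof}
Constants in this proof may depend on $\delta$. Let $\alpha=\delta/(4d)$, and put $r=bn^{-\alpha}$, $s=rn^{-\alpha}$ and $t=sn^{-\alpha}$. Use the window with center $x$ and width $r$. Note that $P(r)=n^{o(1)}$ and $P(r)/L\to\infty$.

The polynomial $y\mapsto p(x+by)$ has bounded coefficients. Hence the polynomial $\tilde p$ that solves $\tilde p*\varphi_{r^2I}=p$ is bounded on $B(x,b)$. Apply Lemma~\ref{lquad} to the measure with density $\tilde p\,\mathbf 1_{B(x,2rL)}$. This gives at most $L^C$ atoms of scale $r$, with bounded $\sum|\beta|$, whose sum differs negligibly from $p$ on $B(x,rL)$. Theorem~\ref{toracle} yields
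\begin{equation}\label{eloc}
\|f-f_0\|_w^2+\pen_w(\cN^*)\le L^CP(r).
\end{equation}

A visible atom with $\sigma<s$ and $|\chi-x|\le r$ would contribute at least $cP(s)\ge ce^{c\sqrt L}P(r)$ to the penalty, contrary to (\ref{eloc}). The other atoms with $\sigma<s$ are negligible on $B(x,r/2)$. By (\ref{ecrude}), the sum of the visible atoms with $\sigma\ge s$ has derivatives of order $M$ bounded by $C_Mn^Cs^{-M}$.

Let $Q\subset[0,1]^d$ be a cube of side $t$ containing $x$. For a large fixed $M\ge A$, Taylor's theorem puts $f$ within $1/n$ of a polynomial $p_1$ of degree $M$ on $Q$. Since $tn^{1/d}\to\infty$, equivalence of norms on polynomials of degree $M$, together with (\ref{eloc}), gives
\[
\sup_Q|p_1-p|^2\le\frac C{nt^d}\sum_{x_i\in Q}(p_1-p)^2(x_i)\le\frac{L^CP(r)}{nt^d}=\frac{n^{3\delta/4+o(1)}}{nb^d}.
\]
The triangle inequality completes the proof.
\end{proof}

If $f_0$ has H\"older exponent $a\le A$ at $x$, we may take $b\asymp n^{-1/(2a+d)}$ for small $\delta$. The error at $x$ is then at most a constant times $n^{-a/(2a+d)+\delta}$. One prior, not depending on $n$, thus attains the minimax exponent at all points at once, even when $a$ varies with $x$.

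\section{Elongated kernels}\label{sshape}

The remainder $\rho(r)$ contains the factor $K^d$. We now show that a power of $K$ is really present. The example uses a planar Gamma field with elliptical kernels, the type of spatial model that Wolpert, Clyde and Tu (2011) applied to air pollution. The true function consists of parallel ridges interrupted by a gap. One long kernel per ridge is cheaper than two, so the posterior continues the ridges across the gap.

\begin{theorem}\label{tshape}
Let $d=2$, let the design be the regular grid, and assume (\ref{egauss}). Take the Gamma field with log-normal scales and uniform shapes on $\mathcal S_K$, where $K=n^\kappa$ and $0<\kappa<1/2$. There are functions $f_0=f_{0,n}$ with values in $[0,1]$, and windows with $n^{-1/2}\le r\le n^{\kappa-1/2}$, such that $f_0=0$ on $B(z,rL)$ and yet the posterior probability of
\[
\|f-f_0\|_w^2\ge K/L^7
\]
tends to one in probability.
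\end{theorem}

\begin{proof}
Let $\Delta=n^{-1/2}$. We use coordinates $(j,k)$ in units of $\Delta$, with origin at a central design point, so that the design points have integer coordinates. Put
\[
N=\lfloor K/L\rfloor,\qquad M=\lfloor N/L^4\rfloor,\qquad a=(ML)^{-1/2}.
\]
Then $a^2N\ge L^3$. Define
\[
g(j,k)=a\sum_{m=1}^M\exp\Bigl\{-\frac{j^2}{2N^2}-\frac{L^2(k-2m)^2}2\Bigr\},\qquad f_0=g\,\mathbf 1_{\{|j|>ML\}}.
\]
The function $g$ is an admissible expansion $f_\cG$ with $M$ atoms of scale $\Delta/L$ and coefficients at most one. It satisfies $\|g-f_0\|^2\le3M$. Take the window with center $(0,M)$ and width $r=M\Delta$. We work on the events of Proposition~\ref{pexch} and Lemma~\ref{lnoise}.

\emph{Step 1: a global budget.} Let $P_*=P(\Delta)\sim L^2/8$, so that $q_+(\cG)=(1+o(1))MP_*$. Apply (\ref{eexch}) with $\cD=\cN^*$ and $\cT=\cG$, and expand the losses as in (\ref{eexpand}) with unit weights. Apply Lemma~\ref{lnoise} to a ball containing the whole square, with $\tau=\exp(-L^{3/4})$. The noise term is at most
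\[
\tfrac18\|f-g\|^2+CL\,\#\{\xi\in\cN^*:\sigma\le\tau\}+CLM+n^{o(1)}.
\]
Since $P(\tau)/L\to\infty$ and $M\ge n^{\kappa/2}$, it follows that
\[
\tfrac14\|f-f_0\|^2+(1-o(1))\sum_{\xi\in\cN^*}P(\sigma)\le(1+o(1))MP_*.
\]
Call a visible atom \emph{thin} if $\sigma<\Delta$. There are at most $(1+o(1))M$ thin atoms, and $\|f-f_0\|^2\le ML^2$.

Call $m\in\{1,\dots,M\}$ \emph{good} if the squared errors on rows $2m-1$, $2m$ and $2m+1$ sum to at most $20L^2$. At least $0.9M$ indices are good. On odd rows $f_0$ is negligible. For good $m$, the Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eodd}
\sum_{|j|\le N}\{f(j,2m-1)+f(j,2m+1)\}\le CL\sqrt N=o(aN).
\end{equation}

\emph{Step 2: assigning atoms to ridges.} For a visible atom let $u=\beta\phi_\xi$, and let $\Lambda$ be minus the Hessian of $\log u$ in grid coordinates. Note that $0<u\le f$. There are three cases.

(i) The atom is not thin. Then $\Lambda\preceq I$, so
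\[
u(j,k)\le e^{1/2}\sqrt{u(j,k-1)u(j,k+1)}\le u(j,k-1)+u(j,k+1).
\]

(ii) The atom is thin and $\Lambda_{11}>1$. Along a row, the second differences of $\log u$ are below $-1$, and $u\le f\le n$ at design points. Hence $u$ is negligible at all but $CL$ of the points $|j|\le N$ in each row.

(iii) The atom is thin and $\Lambda_{11}\le1$. Let $U(y)=\int_{-N}^Nu(x,y)\,dx$. Marginals of log-concave functions are log-concave [Pr\'ekopa (1973)]. So at most one $m$ satisfies $U(2m)>\max\{U(2m-1),U(2m+1)\}$, and we \emph{assign} the atom to that $m$ if it exists. Because $\Lambda_{11}\le1$, we have $u(j,y)\le\int_{j-1}^{j+1}u(x,y)\,dx$, and also $u(x,y)\le e^{1/8}\max\{u(j,y),u(j+1,y)\}$ for $j\le x\le j+1$. Thus
\[
\sum_{|j|<N}u(j,y)\le2U(y),\qquad U(y)\le3\sum_{|j|\le N}u(j,y).
\]

It follows that every atom of type (i), and every atom of type (iii) not assigned to $m$, satisfies
\begin{equation}\label{eleak}
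\sum_{|j|<N}u(j,2m)\le6\sum_{|j|\le N}\{u(j,2m-1)+u(j,2m+1)\}.
\end{equation}

\emph{Step 3: crossing the gap.} Let $m$ be good, and consider the points $(j,2m)$ with $ML<|j|<N$. At each of them $f_0\ge0.6a$. By (\ref{eodd}) and (\ref{eleak}), atoms of type (i) and atoms of type (iii) not assigned to $m$ together exceed $a/10$ at only $o(N)$ of these points. Atoms of type (ii) are nonnegligible at no more than $CML=o(N)$ of them. The error $|f-f_0|$ exceeds $a/10$ at no more than $CL^2/a^2=o(N)$ of them. Hence on each side of the gap there is a point of row $2m$ at which the atoms assigned to $m$ sum to at least $a/3$.

In particular, every good $m$ has an assigned atom. There are at least $0.9M$ good indices and at most $(1+o(1))M$ thin atoms, so at least $M/2$ good indices have exactly one. That atom is log-concave along the row, so it is at least $a/3$ throughout the gap. The same is then true of $f$. Since $w\ge e^{-1}$ for $|j|\le M$ and $0\le k\le2M$,
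\[
\|f-f_0\|_w^2\ge cM^2a^2=cM/L\ge K/L^7 .\qedhere
\]
\end{proof}

For the same $f_0$ and the same window, the prior with round kernels has $\|f-f_0\|_w^2\le L^C$, by Corollary~\ref{csparse}. Enlarging the dictionary has made the local error polynomially worse. For this family of planar priors, Theorems~\ref{toracle} and~\ref{tshape} locate the threshold. The local oracle inequality holds with remainder $n^{o(1)}$ if $K=n^{o(1)}$, and it fails with such a remainder if $K=n^\kappa$, however small $\kappa>0$ may be.

\section{Relation to other results}\label{sother}

\subsection{Global rates and oracle inequalities}

Naulet and Barat (2018) and Naulet and Rousseau (2016) obtained upper bounds for symmetric Gamma location-scale mixtures that are slower than the minimax rate. The second paper recovers that rate, up to logarithms, by making the scale distribution random. Oh, Park and Lee (2026) obtain nearly minimax Besov rates with hyperparameters that depend on $n$. These results bound a distance averaged over the whole design, so they allow the entire error to fall in one window. In Corollary~\ref{csparse} the error in a window may be a power of $\log n$ while the total error is a power of $n$.

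The infimum in (\ref{eoracle}) is a local version of the index of resolvability of Barron and Cover (1991). Oracle inequalities with leading constant one and no incoherence assumption are known for the global risk of exponentially weighted means [Dalalyan and Tsybakov (2008)]. We know of no earlier inequality of this kind that holds for one posterior draw on all small windows.

\subsection{Local adaptation}

Ro\v{c}kov\'a and Rousseau (2024) prove local adaptation on the unit interval for spike-and-slab wavelet priors, Bayesian CART and repulsive partition priors. They also show that several hierarchical Gaussian process priors lack it. Their pointwise bounds are sharper than Corollary~\ref{cpoint}, since they lose at most logarithms. Theorem~\ref{tmain} is a different kind of statement: it assumes no smoothness class or true function, and it compares the posterior with the best local expansion in the full continuous dictionary.

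The closest strategy is that of Han, Mart\'inez Le\'on and Qian (2026). They bound the local Hellinger error of the nonparametric maximum likelihood estimator in univariate Gaussian location mixtures and Poisson mixtures, by comparing it with locally perturbed mixing distributions. They too must control the spread of kernels across the edge of the region. Their kernels have no free scale, and exact maximization is available to them. Here Proposition~\ref{pexch} takes the place of maximization, and Proposition~\ref{pcut} handles kernels of all widths together. Absorbing a boundary term by varying the cutoff is an idea from the regularity theory of variational problems; see, for example, the hole-filling argument of Widman (1971).

\section{Discussion}\label{sdisc}

We have shown that Gamma random fields with location-specific scales solve every local fitting problem nearly as well as it can be solved. Three features are responsible. The Poisson structure turns prior odds into an additive price on kernels. The likelihood is log-concave. And normal densities can be split into narrower ones without creating mass. Location-specific shape is less benign, and Theorem~\ref{tshape} suggests caution in interpreting elongated features of a fitted surface.

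\subsection{Extensions}

The constants are uniform over $\gamma,\eta\in[A^{-1},A]$. By conditioning, Theorems~\ref{tmain} and~\ref{toracle} therefore extend to hyperpriors supported on that range, with the sampled $\eta$ in the penalty. Unbounded hyperpriors are not covered. The powers of $\log n$ are large, and we have not tried to reduce them.

Our kernels have unit integral. Equivalently, they have unit height and the Gamma field has a rate proportional to kernel volume, a variable-rate field of the kind proposed by Wolpert, Clyde and Tu [(2011), Section 6.4]. The simulations in that article use unit height with a constant rate. The refinement (\ref{erefine}) then increases the price of the coefficients, and we do not know whether the principle holds. The same question is open for Cauchy fields and for kernels that are not Gaussian. Finally, in the plane our bounds place the price of shape between $K$ and $K^2$, up to logarithms, and the exact exponent remains to be found.

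\appendix
\section{Details of proofs}

\subsection{Proof of Lemma~\ref{lquad}}\label{aquad}

By an affine change of variables we may take $\Sigma=I$. By treating the positive and negative parts separately we may take $\mu\ge0$. Divide the ball into at most $Cb^d$ pieces of diameter at most one, and let $k=\lceil L^2\rceil$. On each piece, Carath\'eodory's theorem gives a positive measure on at most $Ck^d$ points of the closure that has the same moments of degree less than $k$ as the restriction of $\mu$. In particular it has the same mass. Let $\mu'$ be the sum of these measures.

By Fourier inversion, each directional derivative of $\varphi_I$ of order $k$ is bounded by the $k$th absolute moment of a standard normal variable, which is at most $(2^kk!)^{1/2}$. Expand $y\mapsto\varphi_I(x-y)$ about a point of each piece. The Taylor polynomials of degree less than $k$ have equal integrals under the two measures, so
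\[
\|(\mu-\mu')*\varphi_I\|_\infty\le2\|\mu\|(2^k/k!)^{1/2}\le\|\mu\|e^{-L^2}.\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lnoise}}\label{anoise}

Form a fixed family of vectors in $\R^n$ as follows. Take the indicator vectors of the distinct design locations. Add the vectors of values of an $n^{-8A}$-net, in the uniform norm, of the kernels with $\sigma\ge n^{-16A}$ and $|\chi|\le n^{2A}$; such a net has at most $n^C$ elements. Multiply each of these vectors by each indicator of a set $\{i:x_i\in B\}$, where $B$ is a ball. Balls have Vapnik--Chervonenkis dimension $d+1$, so there are at most $(n+1)^{d+1}$ such sets. The family thus has at most $n^C$ members.

By chi-squared tail bounds and a union bound, with probability at least $1-1/n$ we have $\sum\varepsilon_i^2\le4n$ and, for every $k'\ge1$, the projection of $\varepsilon$ on the span of any $k'$ members has squared length at most $Ck'L$.

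Now consider $f_\cM$ on $B$. The atoms with $\sigma>\tau$ sum to $\mu*\varphi_{\tau^2I}$ for a signed measure with $\|\mu\|\le n^{4A}$. Restricting $\mu$ to $B(z,R+\tau L)$ changes this function negligibly on $B$. Lemma~\ref{lquad} then replaces it by at most $C(R/\tau+L)^dL^{2d}$ kernels. An atom with $\sigma\le\tau$ and $|\chi-z|>R+K\tau L$ satisfies
\[
\phi_\xi\le\sigma^{-d}\exp(-\tau^2L^2/2\sigma^2)\le\tau^{-d}e^{-L^2/2}\qquad\text{on }B,
\]
and may be dropped. On the design, each remaining point atom differs negligibly from a multiple of an indicator vector. Replace every other remaining kernel by the nearest element of the net.

The vector with entries $F(x_i)\mathbf 1_B(x_i)$ is therefore within Euclidean distance $1/n$ of the span of at most $Ck$ members of the family. Hence
\[
\Bigl|\sum_{x_i\in B}\varepsilon_iF(x_i)\Bigr|\le C\sqrt{kL}\,(\|F\|_B+1/n)+2/\sqrt n,
\]
which implies the assertion.\hfill$\square$

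\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} \textbf{37} 1034--1054.

Castillo, I. (2014). On Bayesian supremum norm contraction rates. \emph{Ann. Statist.} \textbf{42} 2058--2091.

Dalalyan, A. and Tsybakov, A. B. (2008). Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. \emph{Mach. Learn.} \textbf{72} 39--61.

de Jonge, R. and van Zanten, J. H. (2010). Adaptive nonparametric Bayesian inference using location-scale mixture priors. \emph{Ann. Statist.} \textbf{38} 3300--3320.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} \textbf{81} 425--455.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} \textbf{29} 1233--1263.

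Han, Y., Mart\'inez Le\'on, U. and Qian, J. (2026). Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396.

Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. \emph{Ann. Statist.} \textbf{43} 2259--2295.

Last, G. and Penrose, M. (2018). \emph{Lectures on the Poisson Process}. Cambridge Univ. Press.

Lepski, O. V., Mammen, E. and Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: An approach based on kernel estimates with variable bandwidth selectors. \emph{Ann. Statist.} \textbf{25} 929--947.

Naulet, Z. and Barat, \'E. (2018). Some aspects of symmetric Gamma process mixtures. \emph{Bayesian Anal.} \textbf{13} 703--720.

Naulet, Z. and Rousseau, J. (2016). Tails assumptions and posterior concentration rates for mixtures of Gaussians. arXiv:1608.06536.

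Oh, J., Park, S. and Lee, J. (2026). Posterior contraction of L\'evy adaptive B-spline regression in Besov spaces. arXiv:2605.19610.

Pillai, N. S. (2008). L\'evy random measures: Posterior consistency and applications. Ph.D. thesis, Duke Univ.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} \textbf{34} 335--343.

Ro\v{c}kov\'a, V. and Rousseau, J. (2024). Ideal Bayesian spatial adaptation. \emph{J. Amer. Statist. Assoc.} \textbf{119}. arXiv:2105.12793.

Tibshirani, R. and Hastie, T. (1987). Local likelihood estimation. \emph{J. Amer. Statist. Assoc.} \textbf{82} 559--567.

Widman, K.-O. (1971). H\"older continuity of solutions of elliptic systems. \emph{Manuscripta Math.} \textbf{5} 299--308.

Wolpert, R. L., Clyde, M. A. and Tu, C. (2011). Stochastic expansions using continuous dictionaries: L\'evy adaptive regression kernels. \emph{Ann. Statist.} \textbf{39} 1916--1962.

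\endgroup
\end{document}
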